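# Dense Orbits and Non-Minimality in Dynamic Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks how much of the space of epistemic models can be explored by repeating a single action. The setting is S5 with finitely many agents, at least two, and a finite, non-empty set of atoms. The main contribution is a finite, multi-pointed action model under which every finite pointed model has a dense orbit in the Stone topology. From any finite model, its iteration thus makes every consistent formula true infinitely often. No auxiliary atoms or agents are used. We also show that the statement cannot be extended to all initial models: no clean map on this space has only dense orbits. The action model uses modal preconditions and postconditions, and both are shown to be necessary.

## 1 Introduction

In dynamic epistemic logic, an action model describes an event and what the agents observe of it. Product update computes its effect on a Kripke model, and repeating the action yields a sequence of models. Klein and Rendsvig [11,12] showed that such sequences are orbits of a topological dynamical system. Modulo modal equivalence, pointed models form a compact space, on which suitable action models induce continuous *clean maps*.

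The long-run behavior of an orbit is recorded by its limit set. Van Benthem [3] conjectured that a finite action model without postconditions takes a finite model through only finitely many models, up to bisimulation. Sadzik [15] refuted this. Klein and Rendsvig emulated a binary counter and obtained an orbit with uncountably many limit points, which encode Turing tapes. We ask how far this can go: *can the limit set of a finite model be the entire space?*

For single updates, a counterpart is known. Van Ditmarsch and Kooi proved that any satisfiable formula can be made true in any finite S5 model by some action. They call their result strong because

> "any conceivable [...] formal specification can be made true whatever the initial information state." [7, Sec. 3.1]

Their action depends on the formula, and contains a copy of a model for it. Our question is whether one action can serve for all formulas. A fixed announcement can produce any prescribed sequence of truth values [1,16], but there the initial model is chosen to fit the sequence. The closest analogue we know is Ulam's problem on cellular automata. Kari [10] solved it with an automaton that generates all finite patterns from a finite seed, and he also formulated a dense-orbit conjecture.

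For S5 with at least two agents and a finite, non-empty set of atoms, we prove:

1. Under one finite clean map, the limit set of *every* finite model is the entire space (Theorem 1).
2. Under every clean map, *some* model has a non-dense orbit (Theorem 2).

Turing completeness [12] does not give the first result. A machine that lists all models has no private place for its memory, since every description of a corrupted memory is itself a consistent formula. The machine must produce each such corruption, act on it, and still resume its enumeration. It must also recover from any finite initial model.

Section 2 fixes terminology. Section 3 shows how to store information deep in a model while prescribing its appearance near the designated state. Section 4 derives data structures from this. Section 5 assembles them into the machine and proves Theorem 1. Section 6 proves Theorem 2, and Section 7 discusses what remains open.

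*Remark 1.* We use standard modal logic [4] and the reduction axioms for action models [2,7]. We also use Kleene's recursion theorem [14]: for each partial computable function $p(e,k)$ there is an $e$ with $\{e\}(k)\simeq p(e,k)$ for all $k$, where $\{e\}$ is the partial computable function with index $e$.

## 2 Modal Spaces and Covers

Fix a finite, non-empty set $\Phi$ of **atoms** and a finite set $I$ of **agents** containing distinct $a$ and $b$. Kripke models are countable and pointed. All accessibility relations $\sim_i$, in Kripke models and action models alike, are equivalence relations. The designated state is the **root**, and a class of $\sim_i$ is an **$i$-cell**. Distances are measured along the union of the relations.

The **modal space** $\boldsymbol X$ consists of all these models modulo modal equivalence $\equiv$. We do not distinguish a model from its point. The **Stone topology** has the basis $[\varphi]=\{x: x\vDash\varphi\}$ and is compact and Hausdorff. By the finite model property, the finite models are dense. For each $n$, there are finitely many $n$-bisimilarity classes, each defined by a formula.

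Each action $\sigma$ of an action model has a precondition and a postcondition, the latter a possibly empty conjunction of literals. The **product update** consists of the pairs $(w,\sigma)$ with $w\vDash pre(\sigma)$. Pairs are related coordinatewise, and the postcondition overrides the valuation of $w$.

Suppose that there are finitely many preconditions up to equivalence, and that every model satisfies the precondition of exactly one designated action. Pairing the root with that action gives a **clean map** $f:\boldsymbol X\to\boldsymbol X$ [11]. It is **finite** if there are finitely many actions, **Boolean** if all preconditions are Boolean, and **static** if all postconditions are empty. If the preconditions have modal depth at most $d$, induction on $n$ shows:

> (∗) The $(n+d)$-bisimilarity class of $w$ determines whether $(w,\sigma)$ exists, and determines its $n$-bisimilarity class.

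In particular, clean maps are continuous. The **limit set** $\omega_f(x)$ is the set of limits of subsequences of the **orbit** $(f^n(x))_{n\geq0}$. It equals $\boldsymbol X$ iff every consistent formula is true infinitely often along the orbit.

It is convenient to allow valuations in any finite, non-empty set $A$. An **$A$-model** is a pointed frame with a **labelling** of its states by elements of $A$. Atomic formulas then specify the label. Ordinary models are $V$-models for $V=\mathcal P(\Phi)$. We write $s=_n s'$ if two labellings agree at all states at distance less than $n$ from the root. Thus $=_0$ always holds, and $=_{n+1}$ implies $n$-bisimilarity.

**Definition 1.** An **update** from $A$ to $B$ is a finite action model whose preconditions are formulas about $A$-models and whose postconditions are labels in $B$. The preconditions of its designated actions must be exclusive and exhaustive.

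Updates satisfy (∗) and preserve finiteness. Those from $V$ to $V$ induce finite clean maps. By the reduction axioms, updates are effectively closed under composition [7]. They are also closed under case distinctions on the truth of a formula $\varphi$ *at the root*. To see this, take the disjoint union of two updates, split each action into indistinguishable $\varphi$- and $\neg\varphi$-copies, and designate the appropriate copies.

A **cover** of a pointed frame is a pointed frame with a root-preserving map to it that sends every $i$-cell onto an $i$-cell. Labellings are pulled back to covers without change of name. This preserves the truth of formulas and the relations $=_n$.

An update is **covering** if the projection $(w,\sigma)\mapsto w$ is always a cover. Such an update may retain old labellings alongside the new one. Compositions and case distinctions of covering updates are covering. The simplest examples are **rules**, which relabel the same frame, each new label being defined by a formula.

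## 3 Steering Valuations

We seek rules whose output can be prescribed freely without disturbing their input near the root. The idea is a modal relative of permutivity [8] and of continuing codes [5] in symbolic dynamics.

A **profile** over $A$ is a tuple $(v,(S_i)_{i\in I})$ with $v\in S_i\subseteq A$ for all $i$. The profile of a state lists its label and, for each $i$, the set of labels in its $i$-cell. Any function $h$ from profiles to $B$ defines a rule from $A$ to $B$.

**Definition 2.** The function $h$ is **free** if, for each $i\in I$ and each $v\in S\subseteq A$, it maps the profiles with first entry $v$ and $S_i=S$ onto $B$. A composite of $m\geq1$ rules given by free functions is **steerable of order $m$**.

**Lemma 1.** *A steerable rule from $A$ to $B$ exists if $|A|\geq|B|$, or if $|A|\geq3$, or if $|A|=2$ and $|I|\geq3$.*

*Proof.* Let $G$ be the quotient of $\mathbb F_2^A$ by the constant vectors. Let $h$ sum the indicator vectors of the $S_i$ in $G$. For each $v$, every element of $G$ is represented by a set containing $v$. As $|I|\geq2$, $h$ is free.

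Now $|G|=2^{|A|-1}\geq|A|$, strictly so when $|A|\geq3$. Following a free function by a surjection preserves freeness. This gives the first case and, by iteration, the second. In the third, $(|S_1|+|S_2|,\ |S_2|+|S_3|)$ modulo 2 is free and has four values, so the second case applies. ∎

**Proposition 1.** *Let $\theta$ be steerable of order $m$ from $A$ to $B$. There is a covering update which, from an $A$-labelling $s$ and a $B$-labelling $r$, produces an $A$-labelling $q$ such that $\theta(q)=r$ and, for all $n\geq0$,*
$$r=_n\theta(s)\quad\text{implies}\quad q=_{n+m}s.$$

*Proof.* First let $m=1$, with $\theta$ given by $h$. Call a state $w$ *good* if $r(w)=\theta(s)(w)$. Consider triples $(w,v,U)$, where $v\in A$ and each $U_i$ is a subset of $A$ or the symbol $\star$. Let $\bar U_i$ be $U_i$ in the former case, and the set of $s$-labels in the $i$-cell of $w$ in the latter. The new states are the triples such that:

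- $(v,\bar U)$ is a profile and $h(v,\bar U)=r(w)$;
- if some $U_i$ is $\star$, then $v=s(w)$;
- if $w$ is good, then all or none of the $U_i$ are $\star$.

Put $(w,v,U)\sim_i(w',v',U')$ iff $w\sim_iw'$ and $U_i=U'_i$, and let $q(w,v,U)=v$. Over a good root, designate the all-$\star$ triple. Over any other root $w$, designate a fixed triple with $v=s(w)$, which exists by freeness. All these conditions depend only on $r(w)$ and the profile of $w$, so they describe an update.

Consider the $i$-cell of $(w,v,U)$, and let $w'\sim_iw$. If $U_i$ is a set, freeness puts a $\star$-free triple $(w',v',U')$ in the cell for each $v'\in U_i$. If $U_i=\star$, the cell also contains a triple over $w'$, necessarily labelled $s(w')$. For good $w'$, take the all-$\star$ triple. Otherwise apply freeness to $s(w')\in\bar U_i$ and replace the $i$th set by $\star$. So the update is covering, and the set of $q$-labels in the cell is exactly $\bar U_i$. Hence $\theta(q)=r$.

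Suppose $r=_n\theta(s)$. By induction on distance, every new state at distance less than $n$ is all-$\star$. Every non-root state at distance at most $n$ therefore has a $\star$, and so $q=s$ there. The same equality holds at the root. Thus $q=_{n+1}s$.

For $\theta=\theta_m\cdots\theta_1$, put $q_m=r$. For $j=m,\dots,1$, obtain $q_{j-1}$ by applying the first case to $\theta_j$, with inputs $\theta_{j-1}\cdots\theta_1(s)$ and $q_j$. Then $q=q_0$ is as required. ∎

By Lemma 1, there are steerable rules of arbitrarily large order from $V$ to $\{0,1\}$. Taking $n=0$ in Proposition 1 gives the following.

**Corollary 1.** *Let $Z$ be a set of states in a model with valuation $s$, and let $m\in\mathbb N$. Some cover carries a valuation $q=_ms$ under which a formula $\nu$ is true exactly over $Z$.*

*Example 1.* With two agents and one atom, the public assignment "make $p$ true iff exactly one agent knows whether $p$" is steerable. Any two models have their product frame as a common cover. By Proposition 1, each non-empty open set is therefore mapped onto $\boldsymbol X$ by some iterate of this assignment. Yet every finite model has a finite orbit, as its frame never changes.

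The next proposition allows computation with any number of labels without enlarging $\Phi$. The point is that *every* finite model occurs as a code.

**Proposition 2.** *There is a finite set $J$ such that, for every $B$, there are updates $\mathrm{Dec}$ from $V$ to $B$ and $\mathrm{Enc}$ from $J\times B$ to $V$ with these properties:*

1. *$\mathrm{Dec}(\mathrm{Enc}(s,r))\equiv r$ for every $(J\times B)$-model $(s,r)$.*
2. *Every finite $V$-model is equivalent to $\mathrm{Enc}(s,r)$ for some finite $(s,r)$.*

*Proof.* If $|\Phi|\geq2$ or $|I|\geq3$, let $J=V$, let Dec be steerable, and take Enc from Proposition 1. For the second property, use $r=\mathrm{Dec}(s)$.

There remains the case $\Phi=\{p\}$, $I=\{a,b\}$. Identify $B$ with $\mathbb Z_\kappa=\{0,\dots,\kappa-1\}$, and write $\bar\imath$ for the agent other than $i$. An *$i$-zigzag* from $w$ is a path
$$w\sim_iw_1\sim_{\bar\imath}w_2\sim_i\cdots w_l$$
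with $p$ false at $w_1,w_3,\dots$ and true at $w_2,w_4,\dots$. Let $z_i(w)$ be the greatest $l<\kappa$ for which one exists.

If the root satisfies $p$, Dec labels each $p$-state by $z_a+z_b$ and deletes the other states. Otherwise it does the same with $p$ and $\neg p$ interchanged. One bit of the root's $J$-label tells Enc whether to interchange $p$ and $\neg p$ in its output. It thus suffices to treat outputs with $p$ true at the root.

The rest of a $J$-label gives three independent marks: whether the state is an *$a$-link*, whether it is a *$b$-link*, and whether it is *junk* of value 0, junk of value 1, or neither. Define $\lambda_i(w)$ like $z_i(w)$, but require $w_1$ to be an $i$-link and $w_2,w_3,\dots$ to be junk of values $1,0,1,\dots$. This quantity is definable and constant on $i$-cells. For $i\in I$, $u,u_a,u_b\in\mathbb Z_\kappa$ and $v\in\{0,1\}$, Enc has the following actions.

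| Action | Precondition | New value of $p$ |
|---|---|---|
| pair $(u_a,u_b)$ | $r=u_a+u_b$ | 1 |
| link$(i,u)$ | $i$-link and $\lambda_i=u$ | 0 |
| junk$(i,v)$ | junk of value $v$ | $v$ |
| fill$(i,u,l)$, $1\leq l\leq u$ | $\lambda_i\neq u$ | 1 iff $l$ is even |

The relations are the least equivalence relations such that:

- $i$ relates link$(i,u)$, fill$(i,u,1)$ and all pairs with $u_i=u$;
- both agents relate junk$(i,0)$ to junk$(i,1)$, and $\bar\imath$ relates these to every link$(i,u)$;
- fill$(i,u,l)$ is related to fill$(i,u,l+1)$ by $\bar\imath$ for odd $l$, and by $i$ for even $l$.

A case distinction selects the pair with $u_a=\lambda_a$ at the root.

The pair states form a cover of the input, and all their other neighbors falsify $p$. Consider a pair state with $u_i=u$. If $\lambda_i=u$, its $i$-zigzags run through a link and then through junk, along exactly the paths defining $\lambda_i$. If $\lambda_i\neq u$, they run through fill$(i,u,1),\dots,$ fill$(i,u,u)$. In both cases $z_i=u$. This proves the first property.

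For the second, let $x$ be finite with $p$ true at the root. As input states take the triples $(w,v_a,v_b)$ of states of $x$ with $w\vDash p$. Two triples are $i$-related iff their $w$-entries and their $v_i$-entries are. The root has the root of $x$ in all three places. Label a triple by $r=z_a(w)+z_b(w)$. Mark it as an $i$-link if $v_{\bar\imath}\sim_iw$ and $v_{\bar\imath}\vDash\neg p$. Mark it as junk if $v_a=v_b$, with the value of $p$ there.

A path defining $\lambda_i$ yields an $i$-zigzag from $w$ by taking $v_{\bar\imath}$-entries. Conversely, a zigzag $w_1,w_2,\dots$ lifts: first replace the $v_{\bar\imath}$-entry by $w_1$, then continue through the triples $(w,w_l,w_l)$. So $\lambda_i=z_i(w)$.

It follows that every reachable pair state of the output has $u_i=z_i(w)$ for both $i$, and that no fill state is reachable. Send pair states to $w$, link$(i,u)$ states to $v_{\bar\imath}$, and junk states to $v_a$. This preserves $p$. A cell containing pair states is mapped onto a cell of $x$, its pairs supplying the $p$-states and its links the rest. Every other reachable cell is mapped onto a cell of $x$, its junk states supplying all members. Hence the output is bisimilar to $x$. ∎

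## 4 Stacks, Coins and Clocks

Let $D=\{0,1\}^2$ and fix a steerable rule $(\mathrm{hd},\mathrm{tl})$ from $D$ to $D\times D$. It sends constant labellings to constant labellings. After permuting its values, we may assume that the constant zero labelling has zero head and zero tail.

We view a $D$-labelling $q$ as a **stack** with entries $\mathrm{hd}(\mathrm{tl}^jq)$, each itself a labelling. Let $\mathrm{top}(q)$ be the first bit of $\mathrm{hd}(q)$. The **stream** $\mathrm{str}(q)$ is the sequence of values of $\mathrm{top}(\mathrm{tl}^jq)$ at the root, for $j\geq0$. On a finite frame, the stream is eventually periodic, with computable period and preperiod. We write $\gamma|N$ for the first $N$ bits of $\gamma$.

Applying tl **pops** a stack. Proposition 1, with $s$ constant, **pushes** any labelling onto it. Bits are pushed as first components. To **overwrite** a stack $r$ with a $D$-labelling $s$, apply Proposition 1 to $s$ and $(\mathrm{hd}(s),r)$. The result has tail $r$, so overwriting loses nothing.

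**Lemma 2.** *Overwriting $r$ successively with $\mathrm{tl}^{N-1}s,\dots,\mathrm{tl}\,s,s$ gives a stack $q$ with $q=_Ns$ and $\mathrm{str}(q)=(\mathrm{str}(s)|N)\,\mathrm{str}(r)$.*

*Proof.* By Proposition 1 and induction, the stack $q_j$ obtained after $j$ steps satisfies $q_j=_j\mathrm{tl}^{N-j}s$. The entries pushed are the first $N$ entries of $s$. ∎

To build frames, we **toss a coin** hidden from an agent $i$ on a set $Z$ of states. This takes copies 0 and 1 of the frame, with the root in copy 0, and merges the two copies of each $i$-cell that meets $Z$. The number of the copy is the **outcome**. For definable $Z$, a toss is a covering update, whose four actions record the outcome and whether the $i$-cell meets $Z$.

Call a frame a **tree** if its incidence graph, which joins each state to its cell for each agent, is a tree. By unravelling, every model is bisimilar to a tree model.

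**Lemma 3.** *Given a finite $A$-model $y$ and $n\in\mathbb N$, one can compute a sequence of tosses leading from the one-state frame to a finite tree, and a labelling of that tree which is $n$-bisimilar to $y$.*

*Proof.* Let the depth of a cell be the distance from the root to its nearest member. Tossing a coin hidden from $i$ on one $i$-cell joins two copies of the incidence tree at one vertex. The result is a tree in which that cell has doubled, the other old cells are unchanged, and all new cells are deeper than the doubled one. Treating the depths $0,\dots,n-1$ in turn, we make every cell of depth less than $n$ larger than $y$.

Send the root to the root of $y$ and proceed outwards. Once the nearest member of an $i$-cell of depth less than $n$ is sent to $w$, send the other members onto the $i$-cell of $w$. Copy labels along this map, and label the remaining states arbitrarily. A state at distance $j\leq n$ is then $(n-j)$-bisimilar to its image. ∎

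The states of this tree are sequences of outcomes. So the set used in each toss, and every labelling of the tree, is a function of the outcomes obtained so far. The same tosses can therefore be performed on any frame, with other covering updates in between. By induction, the outcomes make the resulting frame a cover of the tree.

Finally, we need counters that cannot be infinite on a finite frame. A **clock** is a pair $(c,u)$ of a $\{0,1\}$-labelling and a stack. It is **running** if the root's $a$-cell has a state where $\mathrm{top}(u)=1$ and $c$ differs from its value at the root. A **tick** gives $c$ its root value wherever $\mathrm{top}(u)=1$, and then pops $u$. The **lifetime** is the least number of ticks after which the clock is not running. It is unchanged by passing to covers.

To **wind** a stack, toss a coin hidden from $a$ everywhere and push the outcome.

**Lemma 4.**

1. *On a finite frame, every clock has finite lifetime.*
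2. *If $P$ has been wound $j$ times, and otherwise only pulled back to covers, then $(\mathrm{top}(P),\mathrm{tl}(P))$ has lifetime at least $j-1$.*
3. *Every clock on a finite frame is, on a finite cover, the result of ticking a running clock.*

*Proof.* (1) Ticking a running clock strictly shrinks the set where $c$ differs from its root value.

(2) All $2^j$ patterns of outcomes occur in the root's $a$-cell. Number the outcomes $0,\dots,j-1$ from the top. For $l\leq j-2$, take a state where outcome 0 differs from that at the root, outcomes $1,\dots,l$ are 0, and outcome $l+1$ is 1. It shows that the clock is running after $l$ ticks.

(3) Toss a coin hidden from $a$ everywhere. Push onto $u$ the bit saying that $c$ has its root value. Then give $c$ the opposite of its root value throughout copy 1. The root's twin makes this clock run, and one tick restores $(c,u)$. ∎

## 5 Dense Orbits of Clean Maps

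We construct a machine whose transition is a single covering update $g$. A **configuration** is a model whose labels are tuples. The components, or **registers**, are:

- a stack $R$, the **archive**;
- two clocks, the **fuel** $F$ and the **timer** $T$;
- a stack $P$, from which timers are made, and a stack $K$ for coins;
- three **work stacks** $E,E',E''$;
- a **control register**, read at the root, holding a program line and one of two modes, **rehearsal** and **performance**;
- a **spare register** with values in the set $J$ of Proposition 2, which $g$ never reads.

A **seed** is a model with only the registers $F$ and $R$. The stream of a configuration or seed is that of its archive.

The machine prepares a seed and then replaces its whole configuration by the one described in the seed. Three devices let it survive this. The timer breaks infinite loops. The fuel breaks infinite chains of replacements that were not properly prepared. The archive carries information through all operations. Recovery from arbitrary configurations is a classical theme, going back to Hooper [9] and Dijkstra [6].

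### The program

A **program** is a finite list of lines with a first line and a line END. Each line other than END performs one covering update and chooses the next line from the top bits of the work stacks at the root. Lines are of three kinds.

- *Work lines* alter only the work stacks.
- *Construction lines* either toss a coin on the set where $\mathrm{top}(E)=1$ and push its outcome onto $K$, or set $F$ from the top three bits of $E$.
- *Archive lines* overwrite $R$ with the labelling given by the top two bits of $E$.

With constant bits on $E'$ and $E''$, a program can run any Turing machine. On $E$, it can evaluate any formula about $R,F,K$ in postfix order: it pushes the truth values of atomic formulas and applies $\neg,\wedge,\square_i$ to the top entries. Covers preserve truth, so the growth of the frame does not affect the result. The algorithm below can therefore be compiled effectively into a program.

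The **rank** $\mathrm{rk}(\gamma)$ of a finite or infinite binary word is the supremum of the $k$ such that $1^k0$ occurs in it, or 0 if there is none. Eventually periodic words have finite rank. If $\beta$ ends in 0, then $\mathrm{rk}(\beta\gamma)=\max(\mathrm{rk}(\beta),\mathrm{rk}(\gamma))$.

The algorithm has an index $e$ as parameter. We read the values of $\{e\}$ as triples $(y,M,N)$ of a finite seed and numbers $M<N$.

**Read.** For $l=0,1,2,\dots$, compute $k=\mathrm{rk}(\mathrm{str}(R)|l)$. Stop as soon as $\{e\}(0),\dots,\{e\}(k)$ all halt within $l$ steps. We then say that Read **selects** $k$. Let $(y,M,N)=\{e\}(k)$.

**Build.** By Lemma 3, compute a tree with labelling $(\tilde F,\tilde R)$ that is $M$-bisimilar to $y$ and has the same first $N$ stream bits. Perform its tosses and set $F:=\tilde F$.

**Write.** Overwrite $R$ successively with $\mathrm{tl}^{N-1}\tilde R,\dots,\tilde R$.

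**Check.** Evaluate on $E$ the formula saying that $(F,R)$ is $M$-bisimilar to $y$. Go to END.

In Build and Write, sets and labellings of the tree are expressed by formulas about the outcomes stored on $K$. Only Read branches on the result of an evaluation. Hence, when the program starts with zero work stacks, its sequence of lines depends only on the initial stream.

### The transition

A **restart** winds $P$ twice, sets $T:=(\mathrm{top}(P),\mathrm{tl}(P))$, sets the work stacks to zero, and goes to the first line.

A **release** ticks $F$, pops $\mu$ entries from $R$, and fills all other registers from these entries. For this, fix a large enough $\mu$ and a surjection from $D^\mu$ onto the joint label set of those registers. The result depends only on the seed $y=(F,R)$, and is denoted $\Delta(y)$.

The update $g$ applies the first applicable case:

1. If $T$ is not running, restart in rehearsal mode.
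2. If the line is not END, execute it, tick $T$, and wind $P$. In rehearsal mode, archive lines only advance the control. In performance mode, construction lines only advance the control.
3. If the mode is rehearsal, restart in performance mode.
4. If $\mathrm{top}(E)=1$ at the root and $F$ is running, release.
5. Restart in rehearsal mode.

The **run** of a configuration $x$ is $x,g(x),g^2(x),\dots$. The run of a seed $y$ is $y,\Delta(y),g(\Delta(y)),\dots$. A term produced by case 1 or 5 is a **fresh start**.

**Lemma 5.**

1. *Every finite configuration equals, on a finite cover, $\Delta(y)$ for a seed $y$ with running fuel.*
2. *Let $(x_j)$ be the run of a finite configuration or seed. Given $n$ and $l$, one can compute $M<N$ and $N'\geq l$ such that every run $(x'_j)$ with $x'_0$ $M$-bisimilar to $x_0$ satisfies the following.*
   - *For $j\leq n$, $x'_j$ is $l$-bisimilar to $x_j$. The first $n$ steps of the two runs follow the same cases, lines and modes.*
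   - *If $x'_0$ has stream $(\mathrm{str}(x_0)|N)\,\gamma$, then $x'_n$ has stream $(\mathrm{str}(x_n)|N')\,\gamma$.*

*Proof.* (1) Push onto $R$ the $\mu$ entries that encode the other registers, and apply Lemma 4.3 to $F$.

(2) Each step leaves the archive alone, overwrites it once, or pops it $\mu$ times. Hence $\mathrm{tl}^{d'}R_n=\mathrm{tl}^dR_0$ for some $d,d'$ determined by the cases, lines and modes followed. Increasing both equally, assume $d'\geq l$. By (∗), we can compute an $M$ that ensures the first item and fixes the first $d'$ stream bits of $x'_n$. Take $N=\max(M+1,d)$ and $N'=N-d+d'$. ∎

### Choosing the index

Effectively enumerate the satisfiable formulas about configurations as $\xi_0,\xi_1,\dots$, each occurring infinitely often. Fix a computable $\pi:\mathbb N\to\mathbb N$ that takes every value infinitely often.

**Definition 3.** A **witness** for $k$ consists of a finite seed $y$ with run $(y_j)$, a number $n$, and a binary word $\beta$ ending in 0, such that:

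- (W1) The fuel of $y$ is running, and $y_1\vDash\xi_{\pi(k)}$.
- (W2) $y_n$ is a fresh start with stream $\beta0^\infty$.
- (W3) On streams beginning with $\beta$, Read does not stop at any $l\leq|\beta|$.
- (W4) $\mathrm{rk}(\beta)>k$ and $\pi(\mathrm{rk}(\beta))=\pi(k)+1$.

These conditions are decidable, uniformly in $e$ and $k$. Consider the partial computable function which, on input $(e,k)$, searches for a witness and returns $(y,M,N)$. Here $M,N$ come from Lemma 5.2, with $l$ at least $|\beta|$ and at least the modal depths of the two conditions in (W1).

By the recursion theorem, fix $e$ so that this function is $\{e\}(k)$. This fixes $g$. When $\{e\}(k)$ is defined, write $\beta_k$ for the word of the witness found. We do not yet know that any witness exists, and the next two lemmas do not assume it.

**Lemma 6.** *The run of every finite configuration contains a fresh start.*

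*Proof.* Suppose that cases 1 and 5 never occur. All terms of the run are finite, and case 2 shortens the lifetime of $T$. By Lemma 4.1, there is no infinite stretch of case 2.

Suppose case 3 occurs. The program then runs from its first line, with zero work stacks, in performance mode. It must reach END and release. So Check succeeded, and the released seed is $M$-bisimilar to $y$ for some value $(y,M,N)$ of $\{e\}$. By (W2) and the choice of $M$, a fresh start follows, a contradiction.

So case 3 never occurs. The run is then never in rehearsal mode, which it could leave only through case 3. Thus no line ever alters $F$. But the run contains infinitely many releases, each shortening the lifetime of $F$. This contradicts Lemma 4.1. ∎

**Lemma 7.** *Suppose a run has a fresh start with stream $\gamma$, on which Read selects $k$. Then it later satisfies $\xi_{\pi(k)}$, and after that has a fresh start with stream $\beta_k0^j\gamma$ for some $j$. If Read selects $k'$ on this stream, then $k'\geq\mathrm{rk}(\beta_k)>k$.*

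*Proof.* Let the program execute $L$ lines on stream $\gamma$ before END. Rehearsals leave $R$ unchanged, so each follows an initial part of this sequence. Until the next release, $P$ is wound at every step. By Lemma 4.2, some rehearsal therefore reaches END with its timer running.

That rehearsal wound $P$ at least $L$ times. The ensuing performance thus has a timer of lifetime at least $L+1$, and also completes. It leaves $K$ and $F$ as the rehearsal left them. So the outcomes on $K$ make the frame a cover of the tree from Build, and $F=\tilde F$.

By Lemma 2, Write produces $R=_N\tilde R$ with stream $(\mathrm{str}(y)|N)\,\gamma$. As $N>M$, the seed $(F,R)$ is $M$-bisimilar to $y$. Check succeeds, the fuel is running, and the seed is released. Lemma 5.2, (W1) and (W2) now give the first claim. The second follows from (W3) and (W4). ∎

Next we show that the search never fails. A failed search would leave the machine reading its stream indefinitely, and this would itself supply a witness.

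**Lemma 8.** *The function $\{e\}$ is total.*

*Proof.* Suppose $\{e\}(k)$ is undefined. Then Read can select only numbers below $k$. Take a finite configuration $x\vDash\xi_{\pi(k)}$. By Lemmas 6 and 7, some $g^n(x)$ is a fresh start with a stream $\gamma$ on which Read never stops.

This stream has finite rank $k_0$, so one of $\{e\}(0),\dots,\{e\}(k_0)$ is undefined. Choose $l$, at least the modal depth of $\xi_{\pi(k)}$, with $\mathrm{rk}(\gamma|l)=k_0$. Then Read stops on no stream beginning with $\gamma|l$.

Apply Lemma 5.2 to $x,n,l$, obtaining $M,N,N'$. Choose $k'>\max(k,N')$ with $\pi(k')=\pi(k)+1$. On a finite cover of $x$, push bits onto the zero stack to obtain the stream $01^{k'}0^\infty$. Overwrite this stack with $\mathrm{tl}^{N-1}R,\dots,R$, and put the result in place of $R$.

By Lemma 2, the configuration $x'$ so obtained is $M$-bisimilar to $x$ and has stream $(\mathrm{str}(x)|N)\,01^{k'}0^\infty$. Hence $x'\vDash\xi_{\pi(k)}$, and $g^n(x')$ is a fresh start with stream $\beta0^\infty$, where
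$$\beta=(\gamma|N')\,0\,1^{k'}0 .$$
This word begins with $\gamma|l$ and has rank $k'$. By Lemma 5.1, $x'\equiv\Delta(y)$ for a finite seed $y$ with running fuel. Then $(y,n+1,\beta)$ is a witness for $k$. So $\{e\}(k)$ is defined, a contradiction. ∎

**Proposition 3.** *Every finite configuration has a dense orbit under $g$.*

*Proof.* By Lemma 8, Read stops on every stream of finite rank. By Lemmas 6 and 7, the run has fresh starts with streams $\gamma_0,\gamma_1,\dots$, on which Read selects $k_0<k_1<\cdots$. After the $j$th of these, it satisfies $\xi_{\pi(k_j)}$.

Put $\rho_j=\mathrm{rk}(\beta_{k_j})$. By Lemma 7, $k_j<\rho_j\leq k_{j+1}$, so the $\rho_j$ increase strictly. The form of $\gamma_{j+1}$ then gives
$$\rho_j\leq k_{j+1}\leq\mathrm{rk}(\gamma_{j+1})=\max(\rho_j,\mathrm{rk}(\gamma_0)).$$
As $\mathrm{rk}(\gamma_0)$ is finite, $k_{j+1}=\rho_j$ for all large $j$. By (W4), $\pi(k_{j+1})=\pi(k_j)+1$ for these $j$. So the run satisfies $\xi_m$ for every large $m$, and hence meets every non-empty open set. ∎

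It remains to return to the original atoms.

**Theorem 1.** *Let $\boldsymbol X$ be the S5 modal space for a finite set of at least two agents and a finite, non-empty set of atoms. There is a finite clean map $f$ on $\boldsymbol X$ such that $\omega_f(x)=\boldsymbol X$ for every finite model $x$.*

*Proof.* Apply Proposition 2 with $B$ the label set of configurations. For a configuration $z$ whose spare register holds $s$, put $H(z)=\mathrm{Enc}(s,g(z))$. This is an update, since $s$ can be retained while $g$ is applied. Let $f=H\circ\mathrm{Dec}$, a finite clean map. From $\mathrm{Dec}\circ H=g$ we obtain
$$f^{n+1}=H\circ g^n\circ\mathrm{Dec}.$$

Every finite model is in the image of $H$. Indeed, write it as $\mathrm{Enc}(s,r)$ with $(s,r)$ finite. By Lemma 5.1, $r=\Delta(y)$ on a finite cover, with the fuel of $y$ running. On a further cover, extend $y$ to a configuration $z$ with spare register $s$, a running timer, line END, performance mode and $\mathrm{top}(E)=1$. Case 4 applies to $z$, so $H(z)\equiv\mathrm{Enc}(s,r)$.

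Thus $H$ is continuous with dense image, and it maps dense sets to dense sets. By Proposition 3, every finite $x$ has a dense orbit under $f$. Each $f^n(x)$ is again finite, so every tail of the orbit is dense. ∎

In particular, under this one map every finite model is recurrent, and none has a finite orbit.

## 6 Non-Minimality of Clean Maps

A map is **minimal** if all its orbits are dense. As the finite models are dense in $\boldsymbol X$, one might hope to strengthen Theorem 1 to minimality. We show that this is impossible, even with infinitely many actions. We need two facts from Kolyada, Snoha and Trofimchuk [13], and include their short proof.

**Lemma 9.** *Let $f$ be a minimal continuous map on a compact Hausdorff space $Y$, and let $U$ be non-empty and open. Then $f(U)\not\subseteq f(Y\setminus U)$, and $f(U)$ has non-empty interior.*

*Proof.* The set $f(Y)$ is closed and invariant, so $f$ is onto. Put $C=Y\setminus U$. If $f(C)=Y$, then by compactness $\bigcap_{n\geq0}f^{-n}(C)$ is non-empty, and its points have orbits avoiding $U$. So $Y\setminus f(C)$ is a non-empty open subset of $f(U)$. ∎

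The idea is as follows. A minimal clean map would have to create uncertainty out of a one-state model. Uncertainty created for one agent combines with that of another to form squares in the product. Unless these squares collapse, they confine the image of an open set to a nowhere dense set.

**Theorem 2.** *With $\boldsymbol X$ as in Theorem 1, no clean map on $\boldsymbol X$ is minimal.*

*Proof.* Suppose $f$ is minimal. The one-state models form a finite, proper subset of $\boldsymbol X$. So for some one-state model $x$, the point $f(x)$ is outside this subset.

If all neighbors of a root are equivalent to it, induction shows that its valuation holds at every finite distance. The model is then equivalent to a one-state model. Hence the root $(x,\sigma)$ of $f(x)$ has an inequivalent neighbor $(x,\tau)$. Renaming agents, assume $\sigma\sim_a\tau$. Let $\psi$ be true at $(x,\sigma)$ and false at $(x,\tau)$.

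By (∗), there is a formula $\alpha$, true at $x$, such that for every $\alpha$-state $w$ of any model, both $(w,\sigma)$ and $(w,\tau)$ exist, with $\psi$ true at the first and false at the second. As $\sigma$ is designated, $f$ sends the model pointed at $w$ to the product pointed at $(w,\sigma)$.

*Claim. If $w\sim_bw'$ are $\alpha$-states, then $(w,\sigma)\equiv(w',\sigma)$.*

Suppose instead that some $\chi$ is true at $(w,\sigma)$ and false at $(w',\sigma)$. By (∗), $f^{-1}[\chi]=[\chi']$ for a formula $\chi'$. The open set
$$U=[\alpha\wedge\chi'\wedge\lozenge_b(\alpha\wedge\neg\chi')]$$
is non-empty. For a point $u\in U$ with witnessing neighbor $u'$, the product contains the square
$$(u,\sigma)\sim_b(u',\sigma)\sim_a(u',\tau)\sim_b(u,\tau)\sim_a(u,\sigma).$$
So every point of $f(U)$ satisfies $\chi$ and, for every formula $\nu$,
$$\square_a\nu\rightarrow\lozenge_b\big(\neg\chi\wedge\psi\wedge\lozenge_a(\neg\psi\wedge\lozenge_b\nu)\big).\tag{†}$$

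By Lemma 9, $f(U)$ contains a non-empty set $[\varphi]$. Take a tree model of $\varphi$, with root $o$, and let $Z$ be the $a$-cell of $o$. Consider any path $o\sim_bv\sim_av'$ with $v\vDash\neg\chi\wedge\psi$ and $v'\vDash\neg\psi$. Then $o\neq v$ and $v\neq v'$. The incidence tree therefore has a non-backtracking path of length six from $Z$ to the $b$-cell of $v'$. These two cells are consequently disjoint.

Apply Corollary 1 to $Z$, with $m$ so large that $\varphi,\chi,\psi$ keep their truth values within distance two of the root. The resulting model satisfies $\varphi\wedge\square_a\nu$. It falsifies the consequent of (†), as a witnessing path would project to a path just excluded. This contradiction proves the claim.

Now toss a coin hidden from $b$ in $x$. Apply Corollary 1 to the set where the outcome is 0, with $m$ large enough to preserve $\alpha$ at the root and its neighbors. For the formula $\nu$ obtained, the open set
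$$U'=[\alpha\wedge\nu\wedge\lozenge_b(\alpha\wedge\neg\nu)]$$
is non-empty. By the claim, each of its points has the same image as a point falsifying $\nu$. So $f(U')\subseteq f(\boldsymbol X\setminus U')$, contradicting Lemma 9. ∎

Theorem 2 also shows which ingredients of Theorem 1 are indispensable.

**Corollary 2.** *Let $f$ be a clean map on $\boldsymbol X$.*

1. *There is a consistent formula $\varphi$ such that, for each $n$, some finite model falsifies $\varphi$ throughout its first $n$ iterates.*
2. *If $\omega_f(x)=\boldsymbol X$ for some $x$, then $f$ is neither static nor Boolean.*

*Proof.* (1) By Theorem 2, some orbit avoids a non-empty $[\varphi]$. The set of points avoiding $[\varphi]$ for $n$ steps is thus non-empty and open, so it contains a finite model.

(2) A static map preserves the valuation at the root. By (∗), a Boolean map acts on the finite set of $n$-bisimilarity classes, for each $n$. If one orbit visits every class infinitely often, this action is a single cycle. Then all orbits are dense, contradicting Theorem 2. ∎

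## 7 Discussion and Future Directions

Theorem 1 settles how large the limit set of a finite model can be. Read as a statement about planning, it gives one plan, "repeat this action", that reaches every consistent goal from every finite situation. By Corollary 2.1, the waiting time cannot be bounded in terms of the goal alone.

The assumptions on the signature are natural limits. With one agent and finitely many atoms, the space is finite. With infinitely many atoms, a finite action model leaves some atom unchanged at the root, so no orbit is dense.

The action model of Theorem 1 is large and is obtained by self-reference, while Example 1 shows that a very small action can spread every open set over the space. We do not know a small, natural action with a dense orbit starting from a finite model. Nor do we know whether one action can give every consistent formula positive limiting frequency from every finite start.

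Theorem 2 guarantees exceptional initial models, but says little about them. It would be interesting to know whether every finite clean map has a non-dense orbit starting from a model with a decidable theory. Finally, our proofs rely on the partition of models into cells, and we have not treated doxastic logics such as KD45.
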